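\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Dbb}{\mathbb D}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\lm}{{\rm l}}
\newcommand{\mm}{{\rm m}}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Wc}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\an}{\operatorname{an}}

\begin{document}
\begin{frontmatter}

\title{Generic Identifiability of Low Rank Dynamical Networks under Colored Output Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stable low rank dynamical networks whose nodes are all measured with mutually uncorrelated errors of unknown spectra. For generic modules of unrestricted order, the network is identifiable exactly when every node with process noise has an edge to a node without process noise and paths to two such nodes. Two causal relations can thus suffice at any network size. For generic rational modules, the condition suffices under bounds on non-minimum-phase zeros, with an explicit noise threshold if competing models are unrestricted. For Gaussian data in these cases, we recover the topology consistently and the modules at a nearly parametric rate.
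\end{abstract}

\end{frontmatter}

\section{Introduction}

Dynamical networks describe which components of a multivariate time series act on which others. Their reconstruction from passive observations has been studied for full-rank spectra (\cite{MS12}, \cite{HYG17}), and identification methods also exist for singular spectra (\cite{WVD18}, \cite{CLP23}). For the singular case, \cite{CL25} introduced the low rank dynamical network (LRDN). Here $l$ nodes carry process noise, and the other $m$ nodes are causal functions of them. They recover the graph from exact measurements by causal Wiener filtering, and leave output errors to later work.

Output errors change the problem. The measured spectrum becomes
\begin{align}\label{eq:obs}
\Phi_x=\Phi+D,
\end{align}
where $\Phi$ has size $n=m+l$ and rank $l$, and $D$ is an unknown diagonal spectrum. The rank deficiency is then hidden, and Granger causality is distorted (\cite{ADD19}). Recovering $\Phi$ from \eqref{eq:obs} is the dynamic version of the Frisch problem, which is surveyed in \cite{NGTB15}.

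Earlier work follows three routes. The first treats each frequency separately. Corank $m$ imposes $m^2$ real equations on $n$ unknowns, so a generic matrix of rank $l$ can be separated from $D$ only if
\begin{align}\label{eq:led}
m\geq \sqrt n .
\end{align}
This is the complex form of the bound of \cite{Led37}; see \cite{SD98} and \cite{HS04}, and \cite{Zhang17} for static causal graphs. The second route uses rational models and separates the poles of signal and error (\cite{Now92}, \cite{LDA22}). The third, which is closest to this paper, uses causality. For one input and one output, \cite{AD84} showed by phase and winding number arguments that causality reduces the ambiguity to finitely many parameters. \cite{GA86} treated multivariable systems with block diagonal error spectra.

This paper determines on which graphs causality removes the ambiguity completely. Throughout, modules are stable and errors at different nodes are uncorrelated. The condition is that each of the $l$ nodes has an edge to one of the $m$ nodes and paths to two of them.

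First, for generic modules of unrestricted order, this condition is necessary and sufficient for identifiability under errors of any size and color (Theorems~\ref{thm:inf} and~\ref{thm:nec}). The sufficiency holds against every purely nondeterministic process of rank at most $l$. When all edges are present, \eqref{eq:led} is therefore replaced by $m\geq2$, whatever $n$ is.

Second, for generic rational modules, the condition remains necessary. When it holds, any other network that fits the data must have a prescribed number of non-minimum-phase zeros (Theorem~\ref{thm:rat}). If the true modules have fewer such zeros, this gives uniqueness at every noise level within a bounded class, and among all networks below an explicit noise level. An example shows that the last restriction cannot be removed.

Third, in these identifiable cases and for Gaussian data, we give an estimator that almost surely finds the exact graph for all large sample sizes $N$. It estimates the modules with error $O(N^{-1/2}\log^{3/2}N)$, with no smoothness assumption on the error spectra (Theorem~\ref{thm:est}).

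Section~\ref{sec:model} sets up the model. Section~\ref{sec:id} treats identifiability and Section~\ref{sec:est} estimation. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\section{Low rank model with output errors}\label{sec:model}

We let $z$ denote the unit \emph{delay}. The open unit disc is $\Dbb$ and its boundary is $\Tbb$. Transfer functions and spectra have real coefficients, and $F^*(z)=F(1/z)^\top$. A function is \emph{stable} if it is holomorphic on a neighborhood of $\overline\Dbb$. For stable scalar $g\neq0$, $Z(g)$ is its number of zeros in $\Dbb$, with multiplicity. The Hardy spaces of $\Dbb$ are $\Hc^p$, and $\|\cdot\|_p$ is the norm of $L^p(\Tbb)$; we refer to \cite{Koo98} for their standard properties. The projections onto negative and nonnegative powers of $z$ are $\Pi_-$ and $\Pi_+$. The $i$-th unit vector is $\one_i$.

\subsection{Low Rank Dynamical Network}

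Fix a partition of the nodes into \emph{sinks} $V_\mm$ and \emph{core nodes} $V_\lm$, of sizes $m$ and $l\ge1$. Matrices are indexed by nodes.

\begin{defn}[Stable LRDN]
A network is a triple $(H,G_\lm,\Sigma)$ generating
\begin{align}
y_\mm(t)=H(z)y_\lm(t),\quad y_\lm(t)=G_\lm(z)y_\lm(t)+w(t),
\end{align}
where $w$ is white with covariance $\Sigma=\diag(\sigma_j)\succ0$, the matrices $H$, $G_\lm$ and $(I-G_\lm)^{-1}$ are stable, and $G_\lm(0)$ is strictly lower triangular. The \emph{module} $G_{ij}$ is the $(i,j)$ entry of $H$ if $i\in V_\mm$, and of $G_\lm$ otherwise. The graph has the edge $(i,j)$, from $j$ to $i$, if $G_{ij}\neq0$.
\end{defn}

This is a stable version of the model of \cite{CL25}, without the requirement of rationality. Cycles and self-loops are allowed. The condition on $G_\lm(0)$ covers strictly causal $G_\lm$. Some such normalization is needed even without errors, since two correlated white signals can be linked instantaneously in either direction.

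Put $A=I-G_\lm$ and $W=A^{-1}$. The spectrum of $y$ is
\begin{align}
\Phi=\begin{bmatrix}H\\ I\end{bmatrix}\Phi_\lm\begin{bmatrix}H\\ I\end{bmatrix}^*,\qquad \Phi_\lm=W\Sigma W^*,
\end{align}
and we write $\Omega=\Phi_\lm^{-1}=A^*\Sigma^{-1}A$. By minimum-phase spectral factorization (\cite{LP15}), networks correspond bijectively to pairs $(H,\Phi_\lm)$ in which $H$ is stable and $\Phi_\lm$ is holomorphic near $\Tbb$ and positive definite on $\Tbb$. In particular, $\Phi$ determines the network and its graph. The $k$-th row of $H$ is $H_k$, and similarly for other matrices with rows indexed by sinks.

\subsection{Competing Networks}

We observe $x(t)=y(t)+v(t)$. The error $v$ is stationary and uncorrelated with $y$. Its spectral density $D$ is diagonal and bounded, and is otherwise unknown.

\begin{defn}[Identifiability]
A \emph{competitor} is a network with the same partition, and with any graph and any modules, whose spectrum $\tilde\Phi$ makes $\Phi+D-\tilde\Phi$ diagonal and positive semidefinite almost everywhere. The true network is \emph{identifiable under $D$} if it is the only competitor.
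\end{defn}

Thus $\Delta=\tilde\Phi-\Phi$ is diagonal and $\Delta\preceq D$. We denote its blocks by $\Delta_\mm,\Delta_\lm$ and its entries, which are real on $\Tbb$, by $\delta_i$.

\begin{lem}\label{lem:basic}
(a) For a competitor, $X=\tilde H-H$ satisfies
\begin{subequations}
\begin{align}
X\Phi_\lm&=-\tilde H\Delta_\lm,\qquad X\tilde\Phi_\lm=-H\Delta_\lm,\label{eq:b1}\\
X\Phi_\lm H^*&=\Delta_\mm.\label{eq:b2}
\end{align}
\end{subequations}
(b) Let $\Delta_\lm=\Delta_\lm^*$ be diagonal and holomorphic near $\Tbb$, with $\Phi_\lm+\Delta_\lm\succ0$. Put $Q=\Delta_\lm(I+\Omega\Delta_\lm)^{-1}$. If $HQA^*$ is stable and $HQH^*$ is diagonal, there is a network with
$$\tilde H=H-HQ\Omega,\qquad \tilde\Phi-\Phi=\diag(-HQH^*,\Delta_\lm).$$
\end{lem}
\begin{pf}
Equality of the off-diagonal blocks means $\tilde H\tilde\Phi_\lm=H\Phi_\lm$, which is equivalent to either identity in \eqref{eq:b1}. It also gives $\tilde H\tilde\Phi_\lm\tilde H^*=\tilde H\Phi_\lm H^*$, hence \eqref{eq:b2}. For (b), put $\tilde\Phi_\lm=\Phi_\lm+\Delta_\lm$ and
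$$X=-H\Delta_\lm\tilde\Phi_\lm^{-1}=-HQA^*\Sigma^{-1}A.$$
Then $X$ is stable, \eqref{eq:b1} holds, and $X\Phi_\lm H^*=-HQH^*$. \hfill$\square$
\end{pf}

\subsection{Generic Networks and the Graph Condition}

Fix an edge set $E$ and a subset of \emph{delayed} edges, whose modules must vanish at $0$. This subset contains every edge $(i,j)$ between core nodes with $i\le j$, and is otherwise arbitrary. We use two sets of modules $(G_e)_{e\in E}$, both subject to the stability of $W$.
\begin{itemize}
\item \emph{Unrestricted order.} For fixed $R>1$, $\Pc_R$ consists of the modules that are holomorphic on $|z|<R$ and continuous on $|z|\le R$. With the supremum norm, it is an open subset of a Banach space. \emph{Generic} means outside a meagre set.
\item \emph{Rational.} For fixed orders $d_e\geq1$, $\Pc_{\rm rat}$ consists of the modules $G_e=b_e/a_e$, where $\deg a_e,\deg b_e\le d_e$, $a_e(0)=1$, and $a_e\neq0$ on $\overline\Dbb$. \emph{Generic} means outside a Lebesgue null set of coefficients.
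\end{itemize}
The exceptional sets below do not depend on $\Sigma$ or $D$. We always include in ``generic'' that no module $G_e$ has a zero on $\Tbb$. This property is open, and it is dense because a nonzero $G_e(z)$ can be replaced by $G_e(tz)$ with $t<1$ near $1$. In $\Pc_{\rm rat}$ it fails on a semialgebraic set with empty interior, which is null.

\begin{defn}[Graph condition]
The graph satisfies {\rm(C)} if every core node has an edge to at least one sink and directed paths to at least two different sinks.
\end{defn}

\section{Identifiability from causal relations}\label{sec:id}

By \eqref{eq:b2}, each sink acts as an instrument for the equations of the other sinks. Other nodes are used as instruments in \cite{DVBH15} as well. At one frequency, a single instrument gives one equation for $l$ unknown modules. The difficulty is to show that causality supplies the remaining information.

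\subsection{Modules of Unrestricted Order}

Let $T=HW$, and let $\an(i)$ be the set of core nodes with a path to the sink $i$. Then $T_{ij}=0$ for $j\notin\an(i)$. The next lemma is in the spirit of the generic absence of pseudocontinuations found by \cite{DSS70}.

\begin{lem}\label{lem:indep}
A generic network in $\Pc_R$ has the following property. If $i$ is a sink, $u_j\in\Hc^2$, and
\begin{align}\label{eq:rel}
\sum_{j\in\an(i)}u_jT_{ij}^*=0\quad\text{a.e. on }\Tbb,
\end{align}
then $u_j=0$ for all $j\in\an(i)$.
\end{lem}
\begin{pf}
After division by a power of $z$, a nontrivial relation can be scaled so that $|u(0)|=1$. For each sink $i$ and integer $c$, the networks having such a relation with $\|u\|_2\le c$ form a closed subset of $\Pc_R$. Indeed, balls of $\Hc^2$ are weakly compact, evaluation at $0$ is weakly continuous, and $T$ depends continuously on the modules in $\|\cdot\|_\infty$. It remains to show that the property holds on a dense set.

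Let $\mathbb M\subset\mathbb F$ be the fields of meromorphic functions on $\Dbb$ and on the annulus $1/R<|z|<1$. We claim that the property holds whenever the elements $G_e^*\in\mathbb F$ are algebraically independent over $\mathbb M$. By Privalov's uniqueness theorem, \eqref{eq:rel} holds in $\mathbb F$. Now $T_{ij}^*=f_{ij}((G_e^*)_e)$, where $f_{ij}$ is the rational function of indeterminates $(\gamma_e)$ whose power series sums the monomials of all walks from $j$ to $i$. Independence gives $\sum_ju_jf_{ij}=0$ in $\mathbb M(\gamma)$. The monomial of a simple path from $j$ to $i$ occurs in $f_{ij}$ and in no other $f_{ij'}$. Hence $u_j=0$, as claimed.

Choose distinct $p_e\in(0,1/R)$ and put
$$F_e(z)=z\exp\frac{z}{1-p_ez},\qquad F_e^*(z)=\frac1z\exp\frac1{z-p_e}.$$
The $F_e^*$ are algebraically independent over $\mathbb M$. Otherwise, by analytic continuation, one of them would be a root of a nonzero polynomial with coefficients meromorphic near $p_e$. Such a root grows at most polynomially at $p_e$, whereas $F_e^*$ grows exponentially. Since the characteristic is zero, there are derivations $\partial_e$ of $\mathbb F$ that vanish on $\mathbb M$ and satisfy $[\partial_eF^*_{e'}]=I$.

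For any $G\in\Pc_R$, the matrix
$$[\partial_e(G_{e'}+tF_{e'})^*]=[\partial_eG_{e'}^*]+tI$$
is nonsingular for all but at most $|E|$ real $t$. When it is nonsingular, the $(G_e+tF_e)^*$ are algebraically independent over $\mathbb M$. Indeed, applying the $\partial_e$ to a nonzero relation of least degree would show that all its partial derivatives are relations too. Taking $t$ small proves density. \hfill$\square$
\end{pf}

The proof shows that the property fails at only finitely many points of each line in the direction $F$. It is therefore also prevalent, in the measure-theoretic sense of \cite{HSY92}.

\begin{thm}\label{thm:inf}
Suppose {\rm(C)} holds and the network is generic in $\Pc_R$. Let $\tilde\Phi$ be the spectral density of any purely nondeterministic process of rank at most $l$. If $\tilde\Phi-\Phi$ is diagonal, then $\tilde\Phi=\Phi$. In particular, the network is identifiable under every $D$.
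\end{thm}
\begin{pf}
The Wold representation gives $\tilde\Phi=\tilde F\tilde F^*$, where $\tilde F$ has entries in $\Hc^2$ and at most $l$ columns. Let $\mathcal N\supset\Hc^2$ be the field of quotients of $\Hc^\infty$ functions. There is an $m\times n$ matrix $K=[K_\mm,K_\lm]$ of rank $m$ over $\mathcal N$ with $K\tilde F=0$. With $\Delta=\tilde\Phi-\Phi$ and $U=(K_\mm H+K_\lm)W$, we have
\begin{align}\label{eq:KD}
-K\Delta=K\Phi=U\Sigma\,[\,T^*,\;W^*\,].
\end{align}
Denote the columns of $K_\mm$ by $\kappa_i$ and those of $U$ by $u_j$. For a sink $i$, column $i$ of \eqref{eq:KD} reads
$$\sum_{j\in\an(i)}\sigma_ju_jT_{ij}^*=-\delta_i\kappa_i.$$
Multiply by any row $\xi$ over $\mathcal N$ with $\xi\kappa_i=0$, and clear denominators. Lemma~\ref{lem:indep} gives $\xi u_j=0$. Hence $u_j\in\mathcal N\kappa_i$ for all $j\in\an(i)$.

Every core node reaches a sink. So the columns of $U$, and with them those of $K_\lm=UA-K_\mm H$, lie in the column span of $K_\mm$. Since $K$ has rank $m$, the matrix $K_\mm$ is invertible. By (C), each $u_j$ is a multiple of two different columns of $K_\mm$. Therefore $U=0$ and $K=K_\mm[I,-H]$. Now \eqref{eq:KD} gives $[I,-H]\Delta=0$. By (C), no column of $H$ vanishes on $\Tbb$, so $\Delta=0$. \hfill$\square$
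\end{pf}

Thus $\Phi$ is the unique purely nondeterministic solution of least rank to \eqref{eq:obs}. This characterization uses neither the rank nor the partition.

\subsection{Rational Modules}

Rational functions are linearly dependent over $\mathcal N$, so a different argument is needed. For a sink $k$ and a core node $j$, let $E_{kj}$ be the set of edges leaving $j$ other than $(k,j)$, and let
\begin{align}
\nu_{kj}=\sum_{e\in E_{kj}}d_e .
\end{align}
Condition (C) implies $\nu_{kj}\geq1$. Put $\alpha_e=z^{d_e}a_e(1/z)$ and $\beta_e=z^{d_e}b_e(1/z)$, so that $G_e^*=\beta_e/\alpha_e$. The polynomial $q_{kj}=\prod_{e\in E_{kj}}\alpha_e$ is monic of degree $\nu_{kj}$, with all its zeros in $\Dbb$. Let $M_k$ be the matrix $[-H^\top,A^\top]^\top$ with row $k$ deleted. Then
$$P_k(z)=M_k(1/z)\diag(q_{kj})_{j\in V_\lm}$$
is polynomial. Generic tall systems have no zeros (see \cite{DAFZC10}). We need the following version with a prescribed sparsity pattern.

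\begin{lem}\label{lem:prime}
If {\rm(C)} holds and the network is generic in $\Pc_{\rm rat}$, then $P_k(z)$ has rank $l$ for every sink $k$ and all $z\in\Cbb$.
\end{lem}
\begin{pf}
Fix $k$, and discard the edges into $k$. First regard the values $\alpha_e,\beta_e$ as free complex variables. We show that the algebraic set $\mathcal Y$ on which $P_k$ loses rank has codimension at least two.

Where all $\alpha_e\neq0$, put $g_e=\beta_e/\alpha_e$. A rank drop means that some $\xi\ne0$, with support $S\subseteq V_\lm$, satisfies
$$\xi_i=\sum_jg_{ij}\xi_j\qquad(i\neq k).$$
Fix $\xi$. If $i$ lies in $S$ or receives an edge from $S$, equation $i$ is either inconsistent or a nontrivial affine condition on the variables $g_{ij}$. Different equations involve disjoint variables. There are at least $|S|+1$ such equations, because a path leads from $S$ to a sink other than $k$. Up to scale, $\xi$ has $|S|-1$ parameters. So this part of $\mathcal Y$ has codimension at least two.

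A component of codimension one would therefore be a hyperplane $\alpha_e=0$, say with $e=(i,j)$. We give a point of this hyperplane outside $\mathcal Y$. Take a simple path from $i$ to a sink other than $k$, stopped at $j$ if it meets $j$. Write it as $i=i_0,\dots,i_r$, with $r\geq0$. Set $\alpha_e=0$ and all other $\alpha$'s to $1$. Set $\beta=1$ on $e$ and on the path, and $\beta=0$ elsewhere. Column $j$ is then $-\one_{i_0}$. Column $i_s$ is $\one_{i_s}-\one_{i_{s+1}}$ for $s<r$, and every remaining column $j'$ is $\one_{j'}$. These columns are independent.

For fixed $z$, the map from complex coefficients to the values $(\alpha_e(z),\beta_e(z))$ is affine and onto, since the constant terms of $\alpha_e$ and $\beta_e$ are free. So a rank drop at a given $z$ has codimension at least two in the coefficients. As $z$ varies over $\Cbb$, these coefficients remain in a proper algebraic set, whose real points form a null set. \hfill$\square$
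\end{pf}

\begin{lem}\label{lem:zeros}
Assume the conclusion of Lemma~\ref{lem:prime}. Let $X$ have entries in $\Hc^2$, with $X\Phi_\lm H^*$ diagonal. Suppose $[X\Phi_\lm]_{kj}=g\delta$, where $g\neq0$ is stable and $\delta\in L^2$ is real. If $Z(g)<\nu_{kj}$, then $\delta=0$.
\end{lem}
\begin{pf}
The row $L=X_k\Phi_\lm$ satisfies $LH_i^*=0$ for $i\neq k$, and $LA^*=X_kW\Sigma$. Hence
$$L\diag(q_{kj})^{-1}P_k^\top=LM_k^*$$
has entries in $\Hc^2$. Since $P_k^\top$ has full row rank everywhere, it has a polynomial right inverse. Therefore $g\delta=qf$, with $q=q_{kj}$ and $f\in\Hc^2$.

Write $g=pg_o$, where $p$ is a polynomial of degree $Z(g)$ and $g_o$ is outer. The function $p\delta/q=f/g_o$ lies in the Smirnov class and in $L^2$, hence in $\Hc^2$. Since $\deg p<\deg q$ and the zeros of $q$ lie in $\Dbb$, the function $(p/q)^*$ is stable and vanishes at $0$. Thus $\delta|p/q|^2\in z\Hc^2$. The only real function in $z\Hc^2$ is zero. \hfill$\square$
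\end{pf}

We say that the network satisfies (Z) if every core node $j$ has an edge to a sink $k(j)$ with $Z(H_{k(j)j})<\nu_{k(j)j}$. In that case define, with extrema taken over $\Tbb$ and over the indices,
\begin{gather*}
\lambda=\min\lambda_{\min}(\Phi_\lm),\qquad h=\min|H_{k(j)j}|,\\
\rho^2=1+\max|H_k|^2,\qquad \varepsilon_0=\lambda h^3/(2\rho^3).
\end{gather*}

\begin{thm}\label{thm:rat}
Suppose {\rm(C)} holds and the network is generic in $\Pc_{\rm rat}$.

(a) Under any $D$, every competitor other than the true network has a nonzero column $j$ of $\tilde H$ all of whose nonzero entries satisfy $Z(\tilde H_{kj})\geq\nu_{kj}$.

(b) If {\rm(Z)} holds, the network is identifiable under every $D\preceq\varepsilon_0I$.
\end{thm}
\begin{pf}
(a) If $\tilde H\Delta_\lm=0$, then \eqref{eq:b1} gives $X=0$ and $H\Delta_\lm=0$. Hence $\Delta_\lm=0$, and the two networks coincide. Otherwise some $j$ has $\delta_j\neq0$ and a nonzero column in $\tilde H$. By Lemma~\ref{lem:basic}(a), Lemma~\ref{lem:zeros} applies with $g=-\tilde H_{kj}$ and $\delta=\delta_j$ to each nonzero entry of that column.

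(b) Since $[I,-H]\Phi=0$ and $\tilde\Phi\succeq0$, every sink $k$ satisfies
$$\delta_k+\sum_j|H_{kj}|^2\delta_j\geq0.$$
All entries of $\Delta$ are at most $\varepsilon_0$. Taking $k=k(j)$ and using $h<\rho$, we obtain
$$|\delta_j|\le\frac{\varepsilon_0\rho^2}{h^2}=\frac{\lambda h}{2\rho}<\frac\lambda2 .$$
Thus $\tilde\Phi_\lm\succ(\lambda/2)I$, and the second identity in \eqref{eq:b1} gives $|X_k|<h$ on $\Tbb$. By Rouch\'e's theorem, each $\tilde H_{k(j)j}$ is nonzero and has as many zeros in $\Dbb$ as $H_{k(j)j}$. Part (a) completes the proof. \hfill$\square$
\end{pf}

Under (C), condition (Z) holds whenever the nonzero entries of $H$ have no zeros in $\Dbb$. It is automatic in the following case.

\begin{cor}\label{cor:loops}
Suppose {\rm(C)} holds, every core node has a self-loop, and all $d_e=d$. A generic network in $\Pc_{\rm rat}$ is then identifiable under every $D\preceq\varepsilon_0I$. Under arbitrary $D$, it is the only competitor whose $\tilde H$ has rational entries of degree less than $2d$.
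\end{cor}
\begin{pf}
The set $E_{kj}$ contains the self-loop and the first edge of a simple path to a sink other than $k$. So $\nu_{kj}\geq2d$. A nonzero rational function has at most as many zeros as its degree, so both parts of Theorem~\ref{thm:rat} apply. \hfill$\square$
\end{pf}

\subsection{Necessity of the Graph Condition}

\begin{thm}\label{thm:nec}
Suppose {\rm(C)} fails. A generic network in $\Pc_R$ or in $\Pc_{\rm rat}$ has a continuum of competitors whenever $D\succeq\varepsilon I$ for some $\varepsilon>0$.
\end{thm}
\begin{pf}
If a core node $j$ has no edge to a sink, take $\Delta_\lm=c\one_j\one_j^\top$ with $0\le c\le\varepsilon$. Then $HQ=0$ and Lemma~\ref{lem:basic}(b) applies.

Otherwise every core node has an edge to a sink, and some core node reaches only one sink $k$. Let $S$ consist of this node and all core nodes that it reaches. Every node of $S$ has an edge to $k$, and all its other edges end in $S$. Put $g=(H_{kj})_{j\in S}$ and $B=A_{SS}$. Since $A$ is block triangular with respect to $S$, the inverse $B^{-1}$ is stable.

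Let $\Delta_\lm$ have entries $\delta=(\delta_j)_{j\in S}$ on $S$ and zeros elsewhere. Then $Q$ is supported on $S\times S$, with block
$$Q_S=\diag(\delta)\,(I+\Omega_{SS}\diag(\delta))^{-1}.$$
Only the $(k,k)$ entry of $HQH^*$ can be nonzero, and only the block $gQ_SB^*$ of $HQA^*$. By Lemma~\ref{lem:basic}(b), it suffices to find a continuum of arbitrarily small solutions $\delta$, holomorphic near $\Tbb$ and real on $\Tbb$, of
$$\Psi(\delta):=\Pi_-[gQ_SB^*]=0.$$

{\bf Linearization.} Let $\Wc_r$ be the Banach algebra of real Laurent series with norm $\sum_\tau|f_\tau|r^{|\tau|}$, and let $\Wc_r^-=\Pi_-\Wc_r$. For $r\geq1$ close to $1$, it contains $g_j^{\pm1}$ and the entries of $B^{\pm1}$ and $\Omega$. For a row $f\in(\Wc_r^-)^S$ define
$$(\mathcal Rf)_j=\Pi_-(f_j/g_j)+\big(\Pi_-(f_j/g_j)\big)^*.$$
These functions are real on $\Tbb$ and have mean zero. Since $g_j$ is stable, $\Pi_-[g\diag(\mathcal Rf)]=f$. The map
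$$(c,f)\mapsto\Psi(c+\mathcal Rf)(B^*)^{-1}$$
is analytic near $0$ from $\Rbb^S\times(\Wc_r^-)^S$ to $(\Wc_r^-)^S$, and vanishes at $0$. Its derivative in $f$ at $0$ is $I+\mathcal K$, where
$$\mathcal Kf=\Pi_-\big[\Pi_+[g\diag(\mathcal Rf)]\,B^*\big](B^*)^{-1}.$$
Truncating the series of the inner factor $B^*$ shows that $\mathcal K$ is a norm limit of finite-rank operators. Also, $\mathcal K=0$ if $B$ is constant.

{\bf Generic invertibility.} Take $r=1$. On the open set $\mathcal U$ of modules for which no $g_j$ vanishes on $\Tbb$, the operator $\mathcal K$ depends real-analytically on the modules. Locally, it is the sum of a fixed finite-rank operator and an operator of norm less than one. Hence $I+\mathcal K$ is singular exactly on the zeros of a locally defined analytic determinant. On each connected component of $\mathcal U$, it is therefore either singular everywhere or generically invertible. The path $G_\lm(tz)$, $0\le t\le1$, with $H$ fixed, stays in $\mathcal U$ and has $\mathcal K=0$ at $t=0$. So the second alternative holds on every component.

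{\bf Solution.} If $I+\mathcal K$ is invertible for $r=1$, it is injective for $r>1$ close to $1$, and then invertible by the Fredholm alternative. For such an $r$, the implicit function theorem gives a solution $\delta=c+\mathcal Rf(c)$ for every small $c$. It has mean $c$, and it tends to $0$ in $\Wc_r^S$ as $c\to0$. \hfill$\square$
\end{pf}

Thus (C) characterizes generic identifiability in $\Pc_R$. For rational modules of a common order with a self-loop at each core node, it characterizes generic identifiability under sufficiently weak errors.

\section{Topology learning from noisy data}\label{sec:est}

Lemma~\ref{lem:indep} rests on analytic continuation and gives no error bound. Nevertheless, the reconstruction is locally Lipschitz. The reason is that a real function is controlled by its mean and its anticausal part.

\subsection{Stability of the Reconstruction}

Write $\off(\cdot)$ for the off-diagonal part of a matrix. For networks $\theta=(H,G_\lm,\Sigma)$ and $\tilde\theta$, put
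$$\|\tilde\theta-\theta\|_p=\|\tilde H-H\|_p+\|\tilde G_\lm-G_\lm\|_p+|\tilde\Sigma-\Sigma|,$$
using the Frobenius norm on matrices.

\begin{lem}\label{lem:stab}
Suppose {\rm(C)} holds. Let $\theta$ be generic in $\Pc_R$, or generic in $\Pc_{\rm rat}$ and satisfying {\rm(Z)}. There are $C,\eta>0$ such that every network with $\|\tilde\theta-\theta\|_\infty\le\eta$ satisfies
$$\|\tilde\theta-\theta\|_2\le C\|\off(\tilde\Phi-\Phi)\|_2.$$
\end{lem}
\begin{pf}
For $X$ with entries in $\Hc^2$ and real diagonal $\Delta_\lm$ with entries in $L^2$, put
$$\mathcal L(X,\Delta_\lm)=\big(X\Phi_\lm+H\Delta_\lm,\ \off(X\Phi_\lm H^*)\big).$$

{\bf Injectivity.} Suppose $\mathcal L(X,\Delta_\lm)=0$. In $\Pc_R$, we have $\sum_j\sigma_j[XW]_{kj}T_{ij}^*=0$ for $i\neq k$. Lemma~\ref{lem:indep} and (C) give $XW=0$, so $X=0$ and then $\Delta_\lm=0$. In $\Pc_{\rm rat}$, Lemma~\ref{lem:zeros} with $g=-H_{k(j)j}$ gives $\delta_j=0$ for every $j$, and then $X=0$.

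{\bf Lower bound.} If $\mathcal L$ were not bounded below, there would be a weakly convergent sequence of pairs $(X,\Delta_\lm)$ of norm one with $\mathcal L(X,\Delta_\lm)\to0$. By injectivity its weak limit is zero. For continuous $\phi$, the Hankel operator $f\mapsto\Pi_-(\phi f)$ is compact on $\Hc^2$. Hence $\Pi_-(X\Phi_\lm)\to0$ in norm, and so $\Pi_-(H\Delta_\lm)\to0$. For an edge from $j$ to a sink $k$,
\begin{align*}
\Pi_-\delta_j={}&\Pi_-\big[H_{kj}^{-1}\Pi_-(H_{kj}\delta_j)\big]\\
&+\Pi_-\big[H_{kj}^{-1}\Pi_+(H_{kj}\delta_j)\big].
\end{align*}
The first term tends to zero by the above, and the second by compactness. Since $\delta_j$ is real and its mean tends to zero, $\|\delta_j\|_2\to0$. Then $\|X\|_2\to0$ too, a contradiction.

{\bf Nonlinear estimate.} Write $\tilde\Phi-\Phi=\Delta+\Xi$, where $\Xi$ is the off-diagonal part, and let $X=\tilde H-H$. The computation of Lemma~\ref{lem:basic} now gives
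\begin{align*}
X\Phi_\lm+H\Delta_\lm&=\Xi_{\mm\lm}-\tilde H\Xi_\lm-X\Delta_\lm,\\
X\Phi_\lm H^*&=\Delta_\mm+\Xi_\mm-\tilde H\Xi_{\mm\lm}^*.
\end{align*}
Thus $\|\mathcal L(X,\Delta_\lm)\|_2\le C\|\Xi\|_2+\eta\|\Delta_\lm\|_2$. For small $\eta$, the lower bound yields
$$\|X\|_2+\|\tilde\Phi_\lm-\Phi_\lm\|_2\le C\|\Xi\|_2.$$
Finally, $Y=A\tilde W-I$ is stable, $Y(0)$ is strictly lower triangular, and $\|Y\|_\infty=O(\eta)$. In
$$A(\tilde\Phi_\lm-\Phi_\lm)A^*=Y\tilde\Sigma+\tilde\Sigma Y^*+(\tilde\Sigma-\Sigma)+Y\tilde\Sigma Y^*,$$
the first three terms are mutually orthogonal in $L^2$, and the last has norm $O(\eta)\|Y\|_2$. Hence $\|Y\|_2+|\tilde\Sigma-\Sigma|\le C\|\Xi\|_2$ for small $\eta$. Since $\tilde G_\lm-G_\lm=Y\tilde A$, the claim follows. \hfill$\square$
\end{pf}

\subsection{A Consistent Estimator}

For an integer $s\geq1$, let $\Theta_s$ be the set of networks for which $1/s\le\sigma_j\le s$, and $H$, $G_\lm$, $W$ are holomorphic with norm at most $s$ on $|z|<1+1/s$. These sets increase and exhaust all networks. By Montel's theorem, each is compact for $\|\cdot\|_\infty$. Let $s(\theta)$ be the least $s$ with $\theta\in\Theta_s$. Let $E(\theta)$ be the edge set of $\theta$, and $\Gamma_\theta$ its covariance sequence.

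From $x(1),\dots,x(N)$, form
$$\hat\Gamma(\tau)=\frac1N\sum_{t=1}^{N-\tau}x(t+\tau)x(t)^\top,$$
and put $\epsilon_N=N^{-1/2}\log N$. Call $\tilde\theta$ \emph{feasible} if some diagonal covariance sequence $\Lambda$ satisfies
\begin{align}
|\hat\Gamma(\tau)-\Gamma_{\tilde\theta}(\tau)-\Lambda(\tau)|\le\epsilon_N,\quad 0\le\tau\le\log^2N.
\end{align}
Let $\hat\theta_N$ be any feasible network that minimizes the integer $s(\tilde\theta)+|E(\tilde\theta)|$. If none is feasible, choose $\hat\theta_N$ arbitrarily.

\begin{thm}\label{thm:est}
Let $x$ be zero-mean Gaussian, and suppose {\rm(C)} holds. Assume one of the following for the true network $\theta$.
\begin{itemize}
\item[(i)] It is generic in $\Pc_R$.
\item[(ii)] It is generic in $\Pc_{\rm rat}$, {\rm(Z)} holds, and $D\preceq\varepsilon_0I$.
\item[(iii)] It is as in Corollary~\ref{cor:loops}, and the minimization is restricted to networks whose $\tilde H$ has rational entries of degree less than $2d$.
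\end{itemize}
Then, almost surely, $E(\hat\theta_N)=E$ for all large $N$, and
$$\|\hat\theta_N-\theta\|_2=O\big(N^{-1/2}\log^{3/2}N\big).$$
\end{thm}
\begin{pf}
The stacked data form a Gaussian vector whose covariance has operator norm at most $\|\Phi+D\|_\infty$. Each entry of $\hat\Gamma(\tau)$ is therefore a quadratic form in a standard Gaussian vector, whose matrix has operator norm $O(1/N)$ and squared Frobenius norm $O(1/N)$. By the Hanson--Wright inequality (\cite{RV13}), it deviates from its mean by more than $u\le1$ with probability at most $2e^{-cNu^2}$. Its bias is $O(\tau/N)$. A union bound and the Borel--Cantelli lemma show that, almost surely for all large $N$,
$$|\hat\Gamma(\tau)-\Gamma_x(\tau)|\le\epsilon_N,\qquad 0\le\tau\le\log^2N,$$
where $\Gamma_x$ is the covariance sequence of $x$. Then $\theta$ is feasible, so
\begin{align}\label{eq:min}
s(\hat\theta_N)+|E(\hat\theta_N)|\le s(\theta)+|E|=:s_1.
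\end{align}

The estimates thus lie in the compact set $\Theta_{s_1}$. For any limit point $\tilde\theta$, the sequence $\Gamma_x-\Gamma_{\tilde\theta}$ is a pointwise limit of diagonal covariance sequences. Hence $\Phi+D-\tilde\Phi$ is diagonal and positive semidefinite, and $\tilde\theta$ is a competitor. In case (iii) it also obeys the degree bound, since the rank of a Hankel matrix cannot increase in a limit. Theorem~\ref{thm:inf}, Theorem~\ref{thm:rat}(b) or Corollary~\ref{cor:loops} gives $\tilde\theta=\theta$. Therefore $\|\hat\theta_N-\theta\|_\infty\to0$.

For large $N$, convergence implies $E(\hat\theta_N)\supseteq E$. It also implies $s(\hat\theta_N)\geq s(\theta)$, because the sets $\Theta_s$ are closed. With \eqref{eq:min}, this forces $E(\hat\theta_N)=E$.

The off-diagonal covariances of $\hat\theta_N$ and $\theta$ differ by at most $2\epsilon_N$ up to lag $\log^2N$. They decay geometrically, uniformly on $\Theta_{s_1}$. Splitting Parseval's sum at a large multiple of $\log N$ gives
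$$\|\off(\hat\Phi_N-\Phi)\|_2^2=O(\epsilon_N^2\log N).$$
Lemma~\ref{lem:stab} yields the rate. \hfill$\square$
\end{pf}

In cases (i) and (ii), the estimator uses only the data and the partition. It requires a nonconvex search, and we make no claim about its computational cost.

\section{Examples}\label{sec:ex}

In both examples the sinks are $a$ and $b$, and the core nodes are numbered from $1$.

{\bf A ring with two sinks.} Let the core nodes form the cycle $1\to2\to\cdots\to l\to1$. Give the nodes $1,\dots,l-1$ an edge to $a$, and node $l$ an edge to $b$. For every small $\Delta_\lm$ with $\delta_l=0$, the matrix $HQH^*$ is diagonal. The formulas of Lemma~\ref{lem:basic}(b) then give a spectrum of rank $l$ with the true off-diagonal entries. If $D\succeq\varepsilon I$ with $\varepsilon>0$, a frequency-by-frequency analysis thus leaves $l-1$ functions undetermined. However, (C) holds. For generic modules in $\Pc_R$, the two causal relations determine the network and all $l+2$ error spectra, for every $l\ge2$.

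Now delete the edge $l\to1$, so that (C) fails. For $\Delta_\lm=c\one_l\one_l^\top$ with $0<c\le\varepsilon$, Lemma~\ref{lem:basic}(b) gives a competitor with
$$\tilde H_{b,l-1}=\frac{c}{\sigma_l+c}\,H_{bl}G_{l,l-1}\neq0.$$
So even the topology is no longer determined.

{\bf The noise bound in Theorem~\ref{thm:rat}(b) cannot be removed.} Take $l=3$ and $\Sigma=\diag(10,10,1)$. The core edges are delayed and of order one, with
$$G_{31}=\frac{z}{1-z/10},\qquad G_{32}=\frac{z}{1+z/10}.$$
The edges into the sinks are not delayed and have $d_e=5$. Their modules are $H_{a2}=H_{a3}=H_{b3}=1$ and
$$H_{a1}=\gamma\Big(\frac{1-\mu z}{1+\mu z}\Big)^5,\qquad \gamma>0,\quad 0<\mu<1.$$
Both (C) and (Z) hold. We have $\Omega_{12}=G_{31}^*G_{32}$, and $\Omega_{11},\Omega_{22}<1.34$ on $\Tbb$.

For constants $\zeta_1,\zeta_2>1.34$, put $\delta_j=1/(\zeta_j-\Omega_{jj})>0$ for $j=1,2$, and $\delta_3=0$. Then $HQH^*$ is diagonal and positive semidefinite. The only nonzero row of $HQA^*$ is $(L_1,\,L_2,\,-L_1G_{31}^*-L_2G_{32}^*)$, where
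\begin{align*}
L_1&=(\zeta_2H_{a1}-H_{a2}\Omega_{21})/J,\\
L_2&=(\zeta_1H_{a2}-H_{a1}\Omega_{12})/J,\qquad J=\zeta_1\zeta_2-\Omega_{12}\Omega_{21}.
\end{align*}
The function $J$ has simple poles at $\pm1/10$. There $L_1$ and $L_2$ are finite, and $L_j$ vanishes at the pole of $G_{3j}^*$. Hence the row can have poles in $\overline\Dbb$ only at zeros of $J$.

For $p\in(1/10,1)$, choose $\zeta_1\zeta_2=\Omega_{12}(p)\Omega_{21}(p)$. The zeros of $J$ are then $\pm p$ and $\pm1/p$, all simple. Both numerators vanish at $\pm p$ if $\zeta_2H_{a1}=H_{a2}\Omega_{21}$ at these two points. Such a $\zeta_2$ exists exactly when
\begin{align}\label{eq:ex}
\Big(\frac{1-\mu p}{1+\mu p}\Big)^{10}=\frac{(p-0.1)(1+0.1p)}{(p+0.1)(1-0.1p)}.
\end{align}
At $p=1/8$ the right side is $9/79>(7/9)^{10}$, so \eqref{eq:ex} holds for some $\mu\in(0,1)$. Here $\zeta_1\zeta_2>25/9$, and we choose $\gamma$ so that $\zeta_1=\zeta_2>5/3$. Then $0<\delta_1,\delta_2<4$. Lemma~\ref{lem:basic}(b) gives a second competitor whenever $D\succeq4I$.

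As functions of $p$, the two sides of \eqref{eq:ex} have derivatives of opposite signs, and $\zeta_1\zeta_2$ has nonzero derivative. Take $\zeta_1\zeta_2$ as the unknown. The implicit function theorem then shows that the cancellation at both zeros of $J$ in $\Dbb$ can be maintained under all small changes of the modules. So identifiability under $D\succeq4I$ fails on an open subset of $\Pc_{\rm rat}$.

\section{Conclusions}\label{sec:con}

For stable low rank networks with generic modules of unrestricted order, identifiability under mutually uncorrelated colored output errors is decided by the graph. Every core node needs an edge to one sink and paths to two. The number of deterministic relations need not grow with the network. For generic rational modules the same condition is necessary, and it is sufficient under the stated restrictions on zeros and on either the noise level or the competitors. In these cases, Gaussian data yield the exact topology and nearly parametric estimates of the modules. An efficient algorithm, and the treatment of errors that are correlated between nodes, remain open.

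\end{document}
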